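\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\binfty}{\boldsymbol{\infty}}
\newcommand{\vto}{\stackrel{v}{\rightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
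\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title[The hidden limits of one distribution]{Changing marginal scales:
the hidden limits of one distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hidden domain of attraction, hidden regular variation,
convergence of types, marginal transformation, spectral measure.}

\begin{document}

\begin{abstract}
The limit in a hidden domain of attraction depends on the scales on which
the components of a random vector are recorded. We determine which
standardized limit measures on the joint exceedance cone $(0,\infty]^d$ can
come from a single distribution when all non-decreasing changes of marginal
scale are allowed. Call a limit cylindrical if its survival function is
constant along some direction after a common Box--Cox transformation with
exponent in $[-1,0]$. For any random vector, at most countably many
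standardizing scales, up to asymptotic proportionality, give a limit that is
not cylindrical. Conversely, for each $d\ge2$, one distribution gives all
cylindrical limits together with any prescribed countable set of others.
For $d=2$ the cylindrical limits form a two-parameter family. No smoothness
of the distribution is assumed. Only convergence on the joint exceedance
cone is considered, and we do not assert that every distribution has such a
limit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many questions about risk concern the probability that all components of a
random vector $\bX=(X^1,\dots,X^d)$ are large together. Under asymptotic
independence the classical extreme value limit gives this event no mass, and
a second limit is needed \citep{LT96,Res02}. \citet{MR11} introduced for
this purpose the \emph{hidden domain of attraction} (HDA), whose defining
relation is
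\begin{equation}\label{eq:hda}
nP\bigl[(\bX-d_n\bone)/c_n\in\cdot\,\bigr]\vto\nu^0(\cdot)
\qquad\text{in } M_+(\mathbb{E}^0).
\end{equation}
Here $\mathbb{E}^0$ is $(\bzero,\binfty]$ or $(-\binfty,\binfty]$, and the
limit for the smallest component is non-degenerate. Working with $d=2$, they
showed that $\nu^0$ can be standardized to a homogeneous measure, which is
described by a probability measure called the standardized hidden spectral
measure. The possible limits form an infinite-dimensional family.

Relation \eqref{eq:hda} normalizes every component in the same way, so it
depends on how the components are measured. Replacing $\bX$ by
$(T^1(X^1),\dots,T^d(X^d))$, with non-decreasing $T^i$, sends the thresholds
along a different curve and may reveal a different limit. Mitra and Resnick
discuss whether the margins should be transformed \citep[Sections 1 and
3.1]{MR11}, and note that higher dimensions offer many more places for a
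limit to hide. Behind both points is a structural question. As the marginal
scales vary, a distribution acquires a whole set of hidden limits. Which
collections of limits can occur together?

We answer this in every dimension $d\ge2$, for convergence on the joint
exceedance cone. The answer involves one class of limits, which we call
\emph{cylindrical}. For $d=2$ these are the standardized measures
\begin{equation}\label{eq:mean}
\nu\bigl((\bz,\binfty]\bigr)=\bigl(w\,(z^1)^\gamma+(1-w)\,(z^2)^\gamma\bigr)^{-1/\gamma},
\qquad -1\le\gamma\le0,\quad 0\le w\le 1,
\end{equation}
read as $(z^1)^{-w}(z^2)^{-(1-w)}$ when $\gamma=0$.
Theorem~\ref{thm:count} states that, for any random vector, the
standardizing scales that give a non-cylindrical limit are at most
countable, once asymptotically proportional scales are identified.
Theorem~\ref{thm:univ} states that there is no other restriction: one
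distribution can carry all cylindrical limits and any countable set of
others. So in two dimensions the infinite-dimensional model is needed on at
most countably many scales. On every other scale, a hidden limit that exists
has the form \eqref{eq:mean}.

The closest earlier work known to us is that of \citet{WT13}, who raise
Pareto margins to different powers. Assuming that the resulting decay
exponent is differentiable, and that a slowly varying factor satisfies their
condition (3.2), they obtain the case $\gamma=0$ of \eqref{eq:mean}. They
also note that other limits appear where differentiability fails.
\citet{Has26} requires a common limit along all diverging threshold
sequences and obtains homogeneity in each component. Clayton copulas, to
which \eqref{eq:mean} corresponds, are known as limits and fixed points of
conditioning on tail events \citep{JW02,CJ06,AJ09}. Constructions of hidden
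limits on one fixed scale are given by \citet{MaR04} and \citet{DMR13}, and
\citet[Section 7]{HR07} study changes of scale in the conditional model.
Our results cover all marginal scales at once, with no assumption on the
distribution and no uniformity of convergence across scales.

One idea comes from geometric measure theory, where tangent measures at
typical points inherit symmetries from neighbouring points
\citep{Pre87,Mat05}. Here there is no reference measure on the space of
scales, and the maps comparing two scales are arbitrary monotone functions.
We therefore have to identify the possible symmetries, and to show that two
scales cannot drift apart without producing one.

\subsection{Outline}
Section~\ref{sec:main} contains the definitions, the main results and
examples. Section~\ref{sec:count} proves the countability theorem, and
Section~\ref{sec:univ} constructs the distribution in the converse.
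Section~\ref{sec:conclusion} has closing remarks.

\subsection{Notation}
Throughout, $d\ge2$. Superscripts denote components, $|\bx|=\max_i|x^i|$, and
$\be_i$ is the $i$-th unit vector. Inequalities, intervals and the
operations $\wedge,\vee,\exp,\log$ on vectors are componentwise. If
$f=(f^1,\dots,f^d)$ is a tuple of functions of one variable, then
\[
f(\bx)=(f^1(x^1),\dots,f^d(x^d)),\qquad f(t)=f(t\bone).
\]
A single function of one variable also acts on vectors componentwise. For a
measure $\mu$ we put $\bar\mu(\bx)=\mu((\bx,\binfty])$. The Radon measures
on a space are denoted by $M_+(\cdot)$, and vague convergence by $\vto$.

\section{Hidden limits on arbitrary marginal scales}\label{sec:main}

\begin{defn}\label{def:std}
A \emph{standardization} of a random vector $\bX$ in $\R^d$ is a tuple $V$
of non-decreasing functions $V^i:\R\to[0,\infty]$ such that
\begin{equation}\label{eq:std}
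tP\bigl[V(\bX)/t\in\cdot\,\bigr]\vto\nu(\cdot)
\qquad\text{in } M_+((\bzero,\binfty])\quad(t\to\infty),
\end{equation}
for a measure $\nu$ with $\bar\nu(\bone)=1$. The function
$S(\bx)=\bar\nu(e^{\bx})$, $\bx\in\R^d$, determines $\nu$. We call $S$, or
$\nu$, a \emph{hidden limit} of $\bX$.
\end{defn}

\begin{rem}\label{rem:hda}
\begin{enumerate}[(i)]
\item Suppose that $T(\bX)$ satisfies \eqref{eq:hda} for some non-decreasing
$T^i$. Let $U(y)=1/P[\min_iT^i(X^i)>y]$ and $\psi^0(y)=1/\overline{\nu^0}(y\bone)$.
Then $V^i=U\circ T^i$ is a standardization, and
$\overline{\nu^0}(\bx)=\bar\nu(\psi^0(\bx))$ whenever all $\psi^0(x^i)$ are
positive and finite. For $d=2$ this is in \citet[Proposition 2.3]{MR11}. In
any dimension it follows from $U(d_n+c_ny)/n\to\psi^0(y)$ and monotonicity.
Thus the Fr\'echet, Gumbel and Weibull cases of HDA are all covered, after
any change of marginal scale.
\item The definitions in \citet{MR11} add conditions on the margins and on
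a first limit on a larger cone. We omit these. Theorem~\ref{thm:count}
applies in particular when they hold, while Theorem~\ref{thm:univ} concerns
\eqref{eq:std} only.
\end{enumerate}
\end{rem}

\subsection{Structure of the limits}
A limit in \eqref{eq:std} satisfies $\nu(a\,\cdot)=a^{-1}\nu(\cdot)$ for $a>0$.
Let $\cS$ be the class of functions $S(\bx)=\bar\nu(e^{\bx})$, where $\nu$ is any
Radon measure on $(\bzero,\binfty]$ with this property and $\bar\nu(\bone)=1$.
We give $\cS$ the topology of locally uniform convergence. Homogeneity and
monotonicity give $S>0$ and
\begin{equation}\label{eq:basic}
S(\bx+t\bone)=e^{-t}S(\bx),\qquad |\log S(\bx)-\log S(\by)|\le|\bx-\by|.
\end{equation}
In particular $S$ is differentiable almost everywhere, and \eqref{eq:std} is
equivalent to
\begin{equation}\label{eq:logstd}
e^tP\bigl[\log V(\bX)>t\bone+\bx\bigr]\to S(\bx)\qquad\text{locally uniformly in }\bx .
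\end{equation}
Polar coordinates with radius $\min_iz^i$ give
\begin{equation}\label{eq:spec}
S(\bx)=E\Bigl[\min_i\Theta^ie^{-x^i}\Bigr],
\end{equation}
where $\Theta^i\in[1,\infty]$ and $\min_i\Theta^i=1$. The law of
$(\Theta^1,\dots,\Theta^d)$ is the standardized hidden spectral measure.

Multiplying the $V^i$ by constants, chosen to keep $\bar\nu(\bone)=1$,
replaces $S$ by $S(\cdot+\bh)/S(\bh)$ for some $\bh\in\R^d$. Any such
replacement can be achieved, and we call it a \emph{change of units}. Two
standardizations $V$ and $W$ are \emph{equivalent} if there is $\bh\in\R^d$
such that, for every $i$, every $\delta>0$ and all large $t$,
\begin{equation}\label{eq:equiv}
P[\log V^i(X^i)>t+h^i+\delta]\le P[\log W^i(X^i)>t]\le P[\log V^i(X^i)>t+h^i-\delta].
\end{equation}
These events require $X^i$ to lie in upper half-lines, so they are nested up
to null sets. Thus \eqref{eq:equiv} says that $V^i(X^i)$ and $W^i(X^i)$ are
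asymptotically proportional. The limits of equivalent standardizations
differ by a change of units.

\begin{defn}\label{def:cyl}
A function $S\in\cS$ is \emph{cylindrical} if there are $\gamma\le0$ and
$\bc\in\R^d\setminus\{\bzero\}$ such that
\begin{equation}\label{eq:cyl}
\sum_{i=1}^dc^ie^{-\gamma x^i}\partial_iS(\bx)=0\qquad\text{for almost every }\bx\in\R^d .
\end{equation}
\end{defn}

To interpret this, put $y_0(t)=t$ and $y_\gamma(t)=-e^{\gamma t}$ for
$\gamma<0$. Define $G$ by $G(y_\gamma(\bx))=S(\bx)$, on $\R^d$ if $\gamma=0$
and on $(-\infty,0)^d$ if $\gamma<0$. Since $G$ is locally Lipschitz on a
convex domain, \eqref{eq:cyl} is equivalent to
\begin{equation}\label{eq:G}
G(\by+s\bc)=G(\by)\qquad\text{whenever both points lie in the domain.}
\end{equation}
On the scale $z=e^x$, the map $y_\gamma$ is a Box--Cox transformation, up to
an affine change. A change of units preserves the cylindrical property.

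\begin{prop}\label{prop:cyl}
In Definition~\ref{def:cyl} one can always take $\gamma\in[-1,0]$. For $d=2$
the cylindrical limits are exactly the measures \eqref{eq:mean}.
\end{prop}

\begin{proof}
Let \eqref{eq:cyl} hold with $\gamma<0$, and put $\alpha=-1/\gamma$. Then $G$
is homogeneous of degree $\alpha$. As it is a survival function,
$\partial_iG\le0$ and $\partial_i\partial_jG\ge0$ for $i\ne j$, in the sense of
distributions. Put
\[
H=-\sum_{c^i>0}c^i\partial_iG=-\sum_{c^j<0}|c^j|\,\partial_jG\ge0 .
\]
Each index $k$ is absent from one of the two sums, so $\partial_kH\le0$.
Euler's identity gives $(\alpha-1)H=\sum_ky^k\partial_kH\ge0$. Hence either
$\gamma\ge-1$ or $H=0$. In the second case $S$ does not depend on some $x^i$,
and \eqref{eq:cyl} holds with $\gamma=0$ and $\bc=\be_i$.

Let $d=2$. If $c^1c^2\ge0$, then $S$ depends on one variable only, which
gives $w\in\{0,1\}$. Otherwise we may take $\bc=(1-w,-w)$ with $0<w<1$. By
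\eqref{eq:G}, $G$ is a function of $wy^1+(1-w)y^2$, and $S(t\bone)=e^{-t}$
yields \eqref{eq:mean}. Conversely, \eqref{eq:mean} is non-increasing, has a
non-negative mixed derivative, and is homogeneous of degree $-1$. It
therefore defines a member of $\cS$, and this member satisfies \eqref{eq:G}.
\end{proof}

\subsection{Main results}
The first result is a convergence of types theorem in which the normalizing
functions are arbitrary.

\begin{thm}\label{thm:count}
Let $\bX$ be any random vector in $\R^d$. The standardizations of $\bX$ whose
limit is not cylindrical form at most countably many equivalence classes.
\end{thm}

\begin{thm}\label{thm:univ}
Let $d\ge2$ and $S_1,S_2,\ldots\in\cS$. There is a random vector $\bX$ in
$\R^d$ such that every $S_j$ is a hidden limit of $\bX$, and every
cylindrical $S\in\cS$ is the limit for continuum many pairwise inequivalent
standardizations of $\bX$.
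\end{thm}

Together with Proposition~\ref{prop:cyl}, these have two immediate
consequences.

\begin{cor}\label{cor:iff}
A subset of $\cS$ is contained in the set of hidden limits of some random
vector if and only if its non-cylindrical members fall into at most
countably many classes under change of units.
\end{cor}

\begin{cor}\label{cor:two}
For any bivariate random vector, every standardization outside a countable
set of equivalence classes has a limit of the form \eqref{eq:mean}. This
becomes false if any measure is removed from the family \eqref{eq:mean}.
\end{cor}

In particular, suppose the scales are drawn at random in a way that gives
probability zero to each equivalence class. Then the chance of meeting a
non-cylindrical limit is zero, whatever the law of $\bX$.

\subsection{Examples}

\begin{ex}
After standardization, Examples 2.6 and 2.7 of \citet{MR11} both give
\eqref{eq:mean} with $\gamma=-1$ and $w=1/2$. Their Example 3.7 gives
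$\gamma=0$ and $w=1/3$. In their Example 3.8, the choice $V^i(z)=2e^{2z}$
gives $\bar\nu(\bz)=1/(z^1\vee z^2)$, which is not cylindrical. The
expression in \eqref{eq:mean} with $\gamma>0$ and $0<w<1$ also defines a
non-cylindrical limit. Hence no bivariate distribution has these positively
dependent Clayton limits for uncountably many $\gamma>0$.
\end{ex}

\begin{ex}
Negative exponents behave differently. Let $A$ be uniform on $(0,1)$. Given
$A=a$, let $P[B\le r]=r^{\beta(a)}$ for $0\le r\le1$, where
$\beta(a)=a/(1-a)$. Put $\bX=(A,1-A-B)$. Fix $a$ and write $\alpha=1/(1-a)$.
For $\bx<\bzero$, as $\varepsilon\downarrow0$,
\[
P\bigl[\bX>(a,1-a)+\varepsilon\bx\bigr]
=\int_{a+\varepsilon x^1}^{a-\varepsilon x^2}(a-\varepsilon x^2-v)^{\beta(v)}dv
\sim\frac{\varepsilon^\alpha(-x^1-x^2)^\alpha}{\alpha},
\]
because $\beta(v)-\beta(a)=O(\varepsilon)$ in the integral. Constant multiples
of $V^1(z)=(a-z)_+^{-\alpha}$ and $V^2(z)=(1-a-z)_+^{-\alpha}$ thus give
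\eqref{eq:mean} with $w=1/2$ and $\gamma=a-1$. Every $\gamma\in(-1,0)$ occurs.
\end{ex}

\begin{ex}
Let $S_0$ be any bivariate limit and $0<a<1$. Then
$S_0(ax^1,ax^2)e^{-(1-a)x^3}$ is cylindrical, with $\gamma=0$ and
$\bc=(1-a,1-a,-a)$. By Theorem~\ref{thm:univ}, one trivariate distribution
carries all these limits. So Corollary~\ref{cor:two} has no
finite-dimensional analogue for $d=3$.
\end{ex}

\section{Non-cylindrical limits}\label{sec:count}

We first show that a non-cylindrical limit admits no small componentwise
symmetry on a lower orthant. We then show that two standardizations which
stay close for long enough, and later separate, would produce such a
symmetry. A separability argument completes the proof of
Theorem~\ref{thm:count}.

\subsection{Absence of small symmetries}

\begin{lem}\label{lem:strict}
Let $S\in\cS$ be non-cylindrical. There are $R\ge1$ and $\kappa>0$ such that,
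for every $i$, every $s\ge0$ and every $\bx$ with $x^j\le x^i-R$ for all $j\ne i$,
\[
S(\bx)-S(\bx+s\be_i)\ge\kappa\bigl(e^{-x^i}-e^{-x^i-s}\bigr).
\]
\end{lem}

\begin{proof}
The function $S$ depends on every variable, since otherwise \eqref{eq:cyl}
would hold with $\bc=\be_i$. So in \eqref{eq:spec} we can choose $R$ and
$\kappa$ with $P[\Theta^i\le e^R]\ge\kappa$ for all $i$. On this event the
minimum in \eqref{eq:spec} is attained at $i$, both for $\bx$ and for
$\bx+s\be_i$. Now use $\Theta^i\ge1$.
\end{proof}

\begin{prop}\label{prop:sym}
Let $S\in\cS$ be non-cylindrical. There is $\varepsilon\in(0,1]$ with the
following property. If $u$ is a tuple of Borel functions on $(-\infty,0]$ with
$\sup_t|u(t)|\le\varepsilon$ and
\begin{equation}\label{eq:sym}
S(\bx+u(\bx))=S(\bx)\qquad\text{for all }\bx\le\bzero,
\end{equation}
then $u=0$. The same holds on any half-line $(-\infty,a]$.
\end{prop}

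\begin{proof}
The last statement follows from the first by \eqref{eq:basic}.

\emph{Step 1: earlier values control later ones.} Let $u$ solve
\eqref{eq:sym} with $\sup|u|\le1$. Fix $i$, $t\le0$ and $s\in[R+1,R+2]$. Let
$x^i=t$ and $x^j=t-s$ for $j\ne i$, and put $\bx'=\bx+u^i(t)\be_i$.
Lemma~\ref{lem:strict}, \eqref{eq:sym} and \eqref{eq:basic} give
\[
\kappa e^{-t-1}|u^i(t)|\le|S(\bx')-S(\bx)|=|S(\bx')-S(\bx+u(\bx))|\le e^{R+3-t}|u(t-s)|.
\]
Integrating over $s$, we obtain, with $K=e^{R+4}/\kappa$,
\begin{equation}\label{eq:delay}
|u(t)|\le K\int_{R+1}^{R+2}|u(t-s)|\,ds .
\end{equation}

\emph{Step 2: linearization.} Suppose the proposition fails. Then there are
solutions $u_m$ with $0<\eta_m:=\sup|u_m|\to0$. Replacing $u_m$ by
$u_m(t_m+\cdot)$ for a suitable $t_m\le0$, we may assume that
$\sup|u_m|\le\eta_m$ and $|u_m(0)|\ge\eta_m/2$. Put $\xi_m=u_m/\eta_m$. At each
$\bx\le\bzero$ where $S$ is differentiable, \eqref{eq:sym} gives
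\begin{equation}\label{eq:approxlin}
\sum_i\xi_m^i(x^i)\,\partial_iS(\bx)\to0 .
\end{equation}

Write $\bb[i,t]$ for the point $\bb$ with its $i$-th component replaced by
$t$. For each integer $L\ge1$, Fubini's theorem provides
$\bb_L<-(L+R)\bone$ such that $S$ is differentiable at $\bb_L[i,t]$ for all
$i$ and almost every $t$. For such $t$ in $(-L,0)$, Lemma~\ref{lem:strict}
gives $\partial_iS(\bb_L[i,t])\ne0$.

Pass to a subsequence along which $\xi_m(\bb_L)$ converges for every $L$.
Applying \eqref{eq:approxlin} at $\bb_L[i,t]$ shows that $\xi_m^i(t)$
converges for almost every $t<0$. The limit $\xi$ is bounded and satisfies
\begin{equation}\label{eq:lin}
\sum_i\xi^i(x^i)\,\partial_iS(\bx)=0\qquad\text{for almost every }\bx<\bzero .
\end{equation}
By \eqref{eq:delay} and dominated convergence,
$\int_{R+1}^{R+2}|\xi(-s)|\,ds\ge1/(2K)$. So $\xi\ne0$.

\emph{Step 3: the solution space is finite-dimensional.} Let $\mathcal W$ be
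the space of bounded measurable complex solutions of \eqref{eq:lin}, modulo
null sets. Take $d+1$ elements of $\mathcal W$, and fix $L$. Choose
$\bb<-(L+R)\bone$ so that $S$ is differentiable, and \eqref{eq:lin} holds for
all $d+1$ elements, at $\bb[i,t]$ for all $i$ and almost every $t<0$. Some
non-trivial linear combination $\xi$ has $\xi(\bb)=\bzero$. Then
\eqref{eq:lin} at $\bb[i,t]$ shows that $\xi$ vanishes almost everywhere on
$(-L,0)$.

The coefficient vectors of the combinations vanishing on $(-L,0)$ form a
decreasing sequence of non-zero subspaces of $\mathbb C^{d+1}$. Their
intersection is non-zero. Thus $1\le\dim\mathcal W\le d$.

\emph{Step 4: an exponential solution.} By \eqref{eq:basic}, the shifts
$\xi\mapsto\xi(\cdot-s)$, $s\ge0$, map $\mathcal W$ to itself. They commute,
so they have a common eigenvector $\xi$, with eigenvalues $\lambda(s)$. The
function $\lambda$ is multiplicative, with $\lambda(0)=1$ and $|\lambda|\le1$.
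It is continuous because translation is continuous in $L^1_{\rm loc}$. Hence
$\lambda(s)=e^{\gamma s}$ with $\operatorname{Re}\gamma\le0$, and
$\xi(t)=\bc\,e^{-\gamma t}$ for some non-zero $\bc\in\mathbb C^d$.

Therefore $D=\sum_ic^ie^{-\gamma x^i}\partial_i$ annihilates $S$ on the
negative orthant, and by \eqref{eq:basic} on all of $\R^d$. If $\gamma$ is
real, the real or imaginary part of $\bc$ satisfies \eqref{eq:cyl}. If
$\gamma$ is not real, then $\bar D$ also annihilates $S$. In the sense of
distributions, so does
\[
D\bar D-\bar DD=(\gamma-\bar\gamma)\sum_i|c^i|^2e^{-2(\operatorname{Re}\gamma)x^i}\partial_i ,
\]
and again \eqref{eq:cyl} holds. In both cases $S$ is cylindrical, a
contradiction.
\end{proof}

\subsection{Threshold curves}
Let $C$ be a copula of $-\bX$. By Sklar's theorem and the continuity of $C$,
\[
P[X^i\in I^i\text{ for all }i]=C\bigl(P[X^1\in I^1],\dots,P[X^d\in I^d]\bigr)
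\]
for all upper half-lines $I^i$, open or closed. A \emph{curve with limit}
$S\in\cS$ is a tuple $p$ of continuous, strictly decreasing functions from a
half-line $[t_0,\infty)$ to $[0,1]$ such that
\begin{equation}\label{eq:curve}
e^tC\bigl(p(t\bone+\bx)\bigr)\to S(\bx)\qquad\text{locally uniformly in }\bx .
\end{equation}
Two curves $p,\tilde p$ are \emph{equivalent} if
$\tilde p^i(t)=p^i(t+h^i+o(1))$ for all $i$ and some $\bh\in\R^d$.

Let $V$ be a standardization with non-cylindrical limit $S$, and put
$\pi^i(t)=P[\log V^i(X^i)>t]$. Then \eqref{eq:logstd} is \eqref{eq:curve} with
$\pi$ in place of $p$. By Lemma~\ref{lem:strict}, for each $\delta>0$ we have
$\pi^i(t+\delta)<\pi^i(t)$ for all large $t$. So there are $t_k\uparrow\infty$
with $t_{k+1}-t_k\to0$ along which every $\pi^i$ is strictly decreasing. Let
$p^i$ interpolate $\pi^i$ linearly between these points. For each $\delta>0$
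and all large $t$,
\[
\pi^i(t+\delta)\le p^i(t)\le\pi^i(t-\delta).
\]
Hence $p$ is a curve with limit $S$. Standardizations with equivalent curves
are equivalent, so it suffices to count classes of curves.

\begin{prop}\label{prop:local}
Let $p$ be a curve with non-cylindrical limit $S$. For $m\ge1$, let $p_m$ be a
curve with limit $S_m$, and let $T_m$ be such that $p$ and $p_m$ are defined
on $[T_m-m-1,\infty)$. Suppose that:
\begin{enumerate}[(a)]
\item for $t\ge T_m$ and $|\bx|\le m$, both $e^tC(p(t\bone+\bx))$ and
$e^tC(p_m(t\bone+\bx))$ are within $3/m$ of $S(\bx)$;
\item $p(t+1/m)\le p_m(t)\le p(t-1/m)$ for $T_m\le t\le T_m+m$.
\end{enumerate}
Then $p_m$ is equivalent to $p$ for all large $m$.
\end{prop}

\begin{proof}
Take $\varepsilon$ from Proposition~\ref{prop:sym}, and let
$m>2/\varepsilon$. Let $t_m\in(T_m+m,\infty]$ be the first time after $T_m$ at
which $p_m^i(t)=p^i(t\pm\varepsilon/2)$ for some $i$ and some sign. Up to that
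time the identity
\[
p_m(t)=p\bigl(t\bone+u_m(t)\bigr)
\]
defines a continuous $u_m$ with $|u_m|\le\varepsilon/2$. Each function
$t\mapsto t+u_m^i(t)$ is increasing.

Suppose $t_m<\infty$ for infinitely many $m$. By Helly's selection theorem,
a subsequence of $u_m(t_m+\cdot)$ converges at every point of $(-\infty,0]$
to a Borel tuple $v$. We have $\sup|v|\le\varepsilon/2$ and
$|v(0)|=\varepsilon/2$. For fixed $\bx\le\bzero$ and large $m$,
\[
e^{t_m}C\bigl(p_m(t_m\bone+\bx)\bigr)
=e^{t_m}C\bigl(p(t_m\bone+\bx+u_m(t_m\bone+\bx))\bigr).
\]
By (a), the limit of this identity is $S(\bx)=S(\bx+v(\bx))$. This
contradicts Proposition~\ref{prop:sym}. So $t_m=\infty$ for all large $m$.

Fix such an $m$. It remains to show that $u_m(t)$ converges as $t\to\infty$.
By Helly's theorem, every sequence of times tending to infinity has a
subsequence along which $\bx\mapsto\bx+u_m(t\bone+\bx)$ converges pointwise
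on $\R^d$. The limit $f$ is a tuple of non-decreasing functions, each within
$\varepsilon/2$ of the identity, and \eqref{eq:curve} gives
\begin{equation}\label{eq:conj}
S_m(\bx)=S(f(\bx))\qquad(\bx\in\R^d).
\end{equation}
Each $f^i$ is continuous. Indeed, if the other components of $\bx$ are fixed
at sufficiently low values, Lemma~\ref{lem:strict} shows that a jump of
$f^i$ would produce a jump of the continuous function $S_m$. Hence $f^i$
maps $\R$ onto $\R$.

Let $\tilde f$ be another such limit, and let $g^i$ be any right inverse of
$f^i$. It is increasing, hence Borel. By \eqref{eq:conj},
\[
S(\tilde f(g(\by)))=S_m(g(\by))=S(\by)\qquad(\by\in\R^d),
\]
and $\tilde f\circ g$ is within $\varepsilon$ of the identity.
Proposition~\ref{prop:sym} shows that $\tilde f\circ g$ is the identity. We
may choose $g$ with $g(f(\bzero))=\bzero$, and then
$\tilde f(\bzero)=f(\bzero)$. All subsequential limits of $u_m(t)$ therefore
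coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}
Suppose $\mathcal P$ is an uncountable set of pairwise inequivalent curves
with non-cylindrical limits $S_p$. For each $m\ge1$, fix a countable dense
set of continuous functions on $[-m,m]^d$. Give each $p\in\mathcal P$ an
\emph{$m$-label} consisting of:
\begin{enumerate}[(i)]
\item an integer $T$ such that $p$ is defined on $[T-m-1,\infty)$ and
$|e^tC(p(t\bone+\bx))-S_p(\bx)|\le1/m$ for $t\ge T$, $|\bx|\le m$;
\item a member of the dense set that is within $1/m$ of $S_p$ on $[-m,m]^d$;
\item rational numbers $r_k^i$, for $1\le i\le d$ and $-1\le k\le2m^2$, such that
$p^i(s_k)>r_k^i>p^i(s_{k+1})$, where $s_k=T+k/(2m)$.
\end{enumerate}
There are countably many labels. So only countably many curves are, for some
$m$, the only curve with their $m$-label. Choose any other $p\in\mathcal P$.
For every $m$ there is then $p_m\in\mathcal P\setminus\{p\}$ with the same
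$m$-label as $p$. Let $T_m$ be the integer in that label.

Items (i) and (ii) give condition (a) of Proposition~\ref{prop:local}. For
$t\in[s_k,s_{k+1}]$ with $0\le k<2m^2$, item (iii) gives
\[
p^i(t+1/m)\le p^i(s_{k+2})<r_{k+1}^i<p_m^i(t)<r_{k-1}^i<p^i(s_{k-1})\le p^i(t-1/m),
\]
which is condition (b). Hence $p_m$ is equivalent to $p$ for large $m$, a
contradiction. \qed

\section{Cylindrical limits}\label{sec:univ}

A cylindrical limit allows one curve of thresholds to split into two while
the joint tail along each stays almost unchanged. We repeat this splitting
along a binary tree, changing the limit at the nodes. Call a cylindrical $S$
\emph{two-sided} if \eqref{eq:cyl} holds with a vector $\bc$ having entries of
both signs.

\begin{lem}\label{lem:dense}
The two-sided limits are dense in the cylindrical limits.
\end{lem}

\begin{proof}
Suppose \eqref{eq:cyl} holds and $\bc$ has no two entries of opposite sign.
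Since every $\partial_jS\le0$, the function $S$ does not depend on some $x^i$.
For $0<\eta<1$ put $S_\eta(\bx)=S((1-\eta)\bx)e^{-\eta x^i}$. This is the
survival function of a product measure, and it belongs to $\cS$. It is
constant in the direction $\eta\bone-\be_i$, so it is two-sided. Finally,
$S_\eta\to S$ as $\eta\downarrow0$.
\end{proof}

\subsection{Splitting one curve}

\begin{lem}\label{lem:fork}
Let $S$ be two-sided and $L\ge2$. There are a probability measure $\mu$ on
$(\bzero,\binfty]$, tuples $q_0,q_1$ of continuous strictly increasing
functions from $[0,\infty)$ to $[0,\infty)$, and $T>L$, such that for $b=0,1$:
\begin{enumerate}[(a)]
\item $q_b(t)=t\bone$ for $t\le L$, and $\bar\mu=S$ on $[0,L]^d$;
\item $\bar\mu(q_b(t))=e^{-t}$ for all $t\ge0$, and
\[
\bigl|e^t\bar\mu(q_b(t\bone+\bx))-S(\bx)\bigr|\le1/L
\qquad(t\ge0,\ |\bx|\le L,\ t\bone+\bx\ge\bzero);
\]
\item some component of $q_b(T-L)$ exceeds the same component of $q_{1-b}(T+L)$.
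\end{enumerate}
\end{lem}

\begin{proof}
Put $\ba_b=(-1)^b\eta\bc$, where $\eta>0$ will be small.

\emph{Case $\gamma=0$.} Let $\mu$ be the law with $\bar\mu=S$ on
$[0,\infty)^d$, and put $q_b(t)=t\bone+(t-L)_+\ba_b$. Since $S$ is constant in
the direction $\bc$, we have $\bar\mu(q_b(t))=e^{-t}$. Likewise
$e^t\bar\mu(q_b(t\bone+\bx))=S(\bx')$ for a point with
$|\bx'-\bx|\le\eta L|\bc|$. For small $\eta$ the $q_b^i$ are strictly
increasing and (a) and (b) hold. Since $\bc$ has entries of both signs, (c)
holds for large $T$.

\emph{Case $\gamma<0$.} We first work on the scale of $y_\gamma$, with $G$ as in
\eqref{eq:G}. Take $\eta|\bc|<1$. The function $G(\cdot-\ba_b)$ is a survival
function on $\{\by<\ba_b\}$, and $G(-\bone-\ba_b)=G(-\bone)=1$. So there is a
random vector $\bY_b$ in $(-\bone,\ba_b]$ with
\[
P[\bY_b>\by]=G(\by-\ba_b)\qquad(-\bone\le\by<\ba_b).
\]
The vectors $\bY_0\wedge\ba_1$ and $\bY_1\wedge\ba_0$ lie in
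$(-\bone,\ba_0\wedge\ba_1]$. By \eqref{eq:G}, both have survival function $G$
on $[-\bone,\ba_0\wedge\ba_1)$, so they have the same law. Couple $\bY_0$ and
$\bY_1$ so that these two vectors are equal almost surely, for instance by
taking them conditionally independent given the common value. Then
$\bY=\bY_0\vee\bY_1$ satisfies $\bY\wedge\ba_b=\bY_b$. Hence, for both $b$,
\[
P[\bY>\by]=G(\by-\ba_b)\qquad(-\bone\le\by<\ba_b).
\]

Put $\tilde q_b(t)=y_\gamma(t)\bone+\min\{(t-L)_+,1\}\,\ba_b$. For small $\eta$,
its components increase strictly from $-\bone$ to the limit $\ba_b$. Thus
\[
P[\bY>\tilde q_b(t\bone+\bx)]=G\bigl(\tilde q_b(t\bone+\bx)-\ba_b\bigr).
\]
By \eqref{eq:G}, the right side equals $S(t\bone+\bx)$ when $\bx=\bzero$, and
also when $t\bone+\bx\in[0,L]^d$. It has the same value when $t\ge2L+1$ and
$|\bx|\le L$. On the remaining bounded range of $(t,\bx)$ in (b), it tends
uniformly to $S(t\bone+\bx)$ as $\eta\downarrow0$. Fix $\eta$ small enough for
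the bound in (b). Each of $\ba_0,\ba_1$ exceeds the other in some component,
so $\tilde q_0,\tilde q_1$ satisfy (c) for large $T$.

Finally, let $\theta:[-1,1]\to[0,\infty]$ be an increasing homeomorphism that
agrees with $y_\gamma^{-1}$ on $[-1,y_\gamma(L)]$. Let $\mu$ be the law of
$\theta(\bY)$, and put $q_b=\theta\circ\tilde q_b$.
\end{proof}

\subsection{A tree of curves}
By Lemma~\ref{lem:dense}, there is a sequence $S^{(0)},S^{(1)},\dots$ of
two-sided limits that is dense in the cylindrical limits. We arrange that
each term appears infinitely often. Read a finite binary word $v$ from the
left in blocks of the form $0^k1$. Put $S_v=S^{(k)}$, where $0^k1$ is the last
complete block, and put $S_v=S^{(0)}$ if there is none. For each cylindrical
$S$, there are then continuum many infinite words along whose initial
segments $S_v\to S$.

Apply Lemma~\ref{lem:fork} to $S_v$, with $L_v$ equal to the length of $v$
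plus two. This gives $\mu_v,q_{v,0},q_{v,1},T_v$. When $v$ is fixed we omit it
from $L$, $T$ and $q_b$. Put
\[
O_b=(q_b(T),\binfty],\qquad A=O_0\cup O_1,\qquad \bz_b=q_b(T+L).
\]
Define $m_v$ as the sum of three measures: the restriction of $\mu_v$ to
$A^c$ and, for $b=0,1$, the image under $\bz\mapsto\bz\wedge\bz_b$ of the
restriction of $\mu_v$ to $A\setminus O_b$. Since $\mu_v(O_b)=e^{-T}$, the mass of
$m_v$ is $1+\mu_v(A)-2e^{-T}\le1$.

Let $\sigma_v:[0,\infty]\to[0,L]$ be an increasing homeomorphism that is the
identity on $[0,L/2]$. Put
\[
\psi_{vb}(\bx)=q_b\bigl(T\bone+\sigma_v(\bx)\bigr).
\]
This maps $(\bzero,\binfty]$ onto $(q_b(T),\bz_b]$. Define measures $M_v$ on
$(\bzero,\binfty]$ by iterating the recursion
\begin{equation}\label{eq:rec}
M_v=m_v+e^{-T_v}\sum_{b=0,1}M_{vb}\circ\psi_{vb}^{-1}
\end{equation}
and summing the resulting series. Every $T_v$ exceeds $2$, so each $M_v$ has
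mass at most $\sum_{k\ge0}(2e^{-2})^k<2$. Passing from $\mu_v$ to $M_v$ removes
mass at most $2e^{-T}$ and adds mass at most $6e^{-T}$. Hence
\begin{equation}\label{eq:tv}
|\bar M_v-\bar\mu_v|\le6e^{-T_v}\qquad\text{everywhere.}
\end{equation}

The image measure with index $1-b$ in $m_v$, and the term with index $1-b$ in
\eqref{eq:rec}, are both carried by $\{\bz\le\bz_{1-b}\}$. By
Lemma~\ref{lem:fork}(c), they give no mass to $(\by,\binfty]$ when
$\by\ge q_b(T-L)$. Also, if $\by<\bz_b$, then $\bz\wedge\bz_b>\by$ exactly when
$\bz>\by$. Therefore, for $q_b(T-L)\le\by<\bz_b$,
\begin{equation}\label{eq:paste}
\bar M_v(\by)=\bar\mu_v(\by)-\bar\mu_v(\by\vee q_b(T))
+e^{-T}\bar M_{vb}\bigl(\psi_{vb}^{-1}(\by\vee q_b(T))\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:self}
\bar M_v(\psi_{vb}(\bx))=e^{-T_v}\bar M_{vb}(\bx)\qquad(\bx\in[0,\infty)^d).
\end{equation}
The same observation about supports, used for both values of $b$, gives
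\begin{equation}\label{eq:disj}
M_v(O_0\cap O_1)=0 .
\end{equation}

Now fix an infinite word. For an initial segment $v$ with next letter $b$,
define
\[
\varphi_v(t)=q_b(t)\quad(0\le t\le T_v),\qquad
\varphi_v(T_v+s)=\psi_{vb}(\varphi_{vb}(s))\quad(s\ge0).
\]
For each $t$ the recursion stops after finitely many steps. The components
of $\varphi_v$ are continuous and strictly increasing, and $\varphi_v<\bz_b$.
By Lemma~\ref{lem:fork}(a) for the word $vb$, we have $\varphi_v=q_b$ on
$[0,T+L/2]$. Write $M$ and $\varphi$ for $M_v$ and $\varphi_v$ when $v$ is the
empty word.

\begin{prop}\label{prop:branch}
If $S_v\to S$ along the initial segments of the word, then
$e^t\bar M(\varphi(t\bone+\bx))\to S(\bx)$ locally uniformly as $t\to\infty$.
\end{prop}

\begin{proof}
For $\bx\ge\bzero$, put $F_v(\bx)=\bar M_v(\varphi_v(\bx))$ and
$P_v(\bx)=\bar\mu_v(q_b(\bx))$. Let $\tau_v$ be the sum of $T_{v'}$ over the
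proper initial segments $v'$ of $v$. By \eqref{eq:self},
\[
\bar M(\varphi(\tau_v\bone+\bx))=e^{-\tau_v}F_v(\bx)\qquad(\bx\ge\bzero).
\]
Fix $R>0$. The intervals $[\tau_v+R,\tau_v+T_v+R]$ cover $[R,\infty)$. By
Lemma~\ref{lem:fork}(b), it therefore suffices to show that
\[
\Delta=e^s\bigl|F_v(s\bone+\bx)-P_v(s\bone+\bx)\bigr|
\]
tends to zero as the length of $v$ grows, uniformly for $R\le s\le T_v+R$ and
$|\bx|\le R$.

Assume $L\ge4R$. Then $s\bone+\bx\in[0,T+L/2]^d$, where $\varphi_v=q_b$. If
$s\le T-L+R$, then \eqref{eq:tv} gives $\Delta\le6e^{R-L}$. Otherwise
\eqref{eq:paste} applies. With $\by=((s-T)\bone+\bx)\vee\bzero\in[0,2R]^d$, it
gives
\[
\Delta=e^{s-T}\bigl|F_{vb}(\by)-e^TP_v(T\bone+\by)\bigr| .
\]
By \eqref{eq:tv} and Lemma~\ref{lem:fork}(a), $F_{vb}(\by)$ is within
$6e^{-L}$ of $S_{vb}(\by)$. By Lemma~\ref{lem:fork}(b), $e^TP_v(T\bone+\by)$ is
within $1/L$ of $S_v(\by)$. Thus
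\[
\Delta\le e^R\Bigl(6e^{-L}+1/L+\sup_{[0,2R]^d}|S_{vb}-S_v|\Bigr)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}
Let $\|M\|>0$ be the mass of $M$, and let $\bX_0$ have law $M/\|M\|$. For the
moment we allow infinite components. Given a word along which $S_v\to S$, put
\[
V^i(z)=\|M\|\exp\bigl((\varphi^i)^{-1}(z)\bigr)\qquad(0\le z<\sup\varphi^i),
\]
and $V^i(z)=\infty$ for $z\ge\sup\varphi^i$. Proposition~\ref{prop:branch}
shows that $V$ satisfies \eqref{eq:logstd} with limit $S$. Every cylindrical
$S$ is obtained in this way from continuum many words.

Let $V$ and $W$ come from two different words. Apply \eqref{eq:disj} at the
node where the words separate, and then \eqref{eq:self} at the earlier nodes.
This shows that the events $\{V(\bX_0)>t\bone\}$ and $\{W(\bX_0)>t\bone\}$ are
disjoint, up to a null set, for large $t$. If $V$ and $W$ were equivalent,
both events would almost surely contain $\{V(\bX_0)>Kt\bone\}$ for some
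constant $K\ge1$, and this event has positive probability. So $V$ and $W$ are
inequivalent.

It remains to include the prescribed limits. For $j\ge1$, let $\bX_j$ in
$(\bzero,\binfty]$ have survival function $S_j$ on $[0,\infty)^d$. Then
$V^i=\exp$ standardizes $\bX_j$ with limit $S_j$. For each $j\ge0$, use
increasing homeomorphisms of the components to map $[\bzero,\binfty]$ onto
\[
B_j=[2j,2j+1]\times[-2j,-2j+1]\times[0,1]^{d-2}.
\]
Let $\bX$ be the mixture of the images of the $\bX_j$, with weights
$2^{-j-1}$. An upper orthant with corner in $B_j$ meets no other box.
Transfer a standardization of $\bX_j$ to $B_j$, extend each component by $0$
below the box and by $\infty$ above it, and multiply by $2^{j+1}$. The result
is a standardization of $\bX$ with the same limit. Disjoint joint exceedance
events remain disjoint, so the standardizations built from different words
remain inequivalent. \qed

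\section{Conclusion}\label{sec:conclusion}

On one fixed marginal scale, any standardized hidden spectral measure can
occur. Across all scales, the distribution is constrained: non-cylindrical
limits arise from at most countably many classes of standardizations, and
cylindrical limits can all occur together. In two dimensions, a hidden
spectral measure outside the family \eqref{eq:mean} is therefore tied to one
of countably many scales that are determined by the distribution itself.

We have characterized the sets that are contained in the set of hidden limits
of one distribution, not those that are equal to it. We have also not
addressed when a given distribution has a hidden limit, or how the countably
many exceptional scales could be found from data.

\end{document}
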